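# Short proofs for deterministic pivoting in constrained ranking and clustering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Zuylen, Hegde, Jain and Williamson gave a deterministic pivoting algorithm for weighted feedback arc set in tournaments when the output must extend a given partial order. They proved that it is a 3-approximation if the weights satisfy probability constraints, and a 2-approximation if they satisfy the triangle inequality. We give a shorter proof of this theorem for the same algorithm. We keep their averaging over pivots, but replace their case analysis and minimization over LP values by one inequality that holds for all nonnegative weights. That inequality also gives short proofs of their guarantees for correlation clustering and hierarchical clustering with satisfiable constraints.

For ranking under probability constraints, we also give an independent argument that uses no pivots. It shows that a selection sort guided by the LP is a deterministic $(1+\sqrt2)$-approximation.

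## 1 Introduction

This paper concerns ranking and clustering from conflicting pairwise information when some decisions are prescribed. In the ranking problem, putting $i$ before $j$ costs $w_{ji}\ge0$, and the goal is a cheapest linear extension of a given partial order. In the clustering problems, each pair has a cost for being joined and a cost for being separated, and certain pairs must be joined or separated. The weights are assumed to satisfy either *probability constraints*, meaning that the two costs of each pair sum to 1, or a *triangle inequality*.

Ailon, Charikar and Newman [3] introduced random pivoting for the unconstrained problems, together with the idea of analyzing it one triangle at a time. Ailon and Charikar [2] extended the method to hierarchical clustering. Van Zuylen, Hegde, Jain and Williamson [15] used an LP solution both to choose pivots deterministically and to enforce constraints. Their main result, Theorem 2.1 of [15], gives the factors 3 and 2 for constrained ranking, and their clustering theorems build on its proof. The journal version is by van Zuylen and Williamson [16]. These two papers are the closest earlier work. Our step-by-step comparisons are with [15], as we did not have the full text of [16].

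We reprove the main theorem in Section 2. The algorithm, its tie-breaking rule and the averaging over pivots all come from [15]. What changes is the central estimate, which compares the cost of reversing a directed triangle with the triangle's LP cost. In [15], the three arcs are sorted by a difference of weights, two cases are distinguished by the sign of the smallest difference, and the LP cost is minimized over the possible values of the three variables.

None of these three steps is needed. Call $2x_a-1$ the *margin* of an arc $a$ with LP value $x_a\ge\frac12$. The margins on a directed triangle sum to at most 1. It follows at once that twice the triangle's LP cost is at least the sum of all six of its weights, less a single weight. Both factors can be read off from this bound.

The saving carries over to clustering. Under probability constraints, the argument of [15] gives one of two alternative bounds on a triangle, and their hierarchical proof then needs further cases. Our bound holds unconditionally, and the counterpart of their Claim 6.1 takes two inequalities.

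Section 3, which is independent of the other proofs, drops the pivoting framework altogether for probability constraints. There we build the ranking from the front, one vertex at a time, with no rounded tournament, tie-breaking labels or triangle counting. The analysis uses a maximal lottery, a notion due to Kreweras [11] and Fishburn [9]. Its use for metric distortion by Charikar, Ramakrishnan, Wang and Wu [6] suggested trying it here. We know of no earlier factor below 3 for the constrained ranking problem under probability constraints alone. This second argument does not cover the triangle inequality.

| Constrained problem | Assumption | In [15] | Here |
|---|---|---|---|
| Ranking | probability constraints | 3 | 3; also $1+\sqrt2$ by selection |
| Ranking | triangle inequality | 2 | 2 |
| Clustering | probability constraints | 3 | 3 |
| Clustering | triangle inequality | 2 | 2 |
| Hierarchical clustering | distances in $\{0,\dots,M\}$ | $M+2$ | $M+2$ |

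*Table 1: Apart from $1+\sqrt2$, each factor is proved for the algorithm of [15].*

Among related results, Mastrolilli [12] gives a covering formulation of constrained ranking with the triangle inequality, but relies on [16] for the rounding. Unconstrained ranking with probability constraints has an approximation scheme [10]. For unweighted constrained correlation clustering there are now faster algorithms [8, 13], a randomized rounding that needs no auxiliary graph [1], and better factors with more involved analyses [4, 5]. Unconstrained hierarchical clustering has a constant-factor approximation [7]. We use none of these results. Beyond polynomial-time linear programming, our only outside tool is the minimax theorem, which appears only in Section 3.

## 2 Constrained Weighted Minimum Feedback Arc Set in Tournaments

An instance consists of a vertex set $V$, weights $w_{ij}\ge0$ for $i\ne j$, and a strict partial order $P$. A ranking is feasible if it extends $P$, and it pays $w_{ji}$ whenever it puts $i$ before $j$. The probability constraints are $w_{ij}+w_{ji}=1$. The triangle inequality is $w_{ij}\le w_{ik}+w_{kj}$ for distinct $i,j,k$.

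Let $x_{ij}$ indicate that $i$ precedes $j$, and put $c_{ij}=x_{ij}w_{ji}+x_{ji}w_{ij}$. Every feasible ranking gives a solution of the same cost to

$$
(LP)\qquad
\begin{array}{lll}
\min & \sum_{\{i,j\}}c_{ij}\\
\text{s.t.} & x_{ij}+x_{jk}+x_{ki}\ge1 & \text{for distinct } i,j,k,\\
& x_{ij}+x_{ji}=1,\quad x_{ij}\ge0 & \text{for } i\ne j,\\
& x_{ij}=1 & \text{for } (i,j)\in P.
\end{array}
$$

Figure 1 restates the algorithm of [15]. Throughout, $f(T)$ means $\sum_{a\in T}f_a$. In ratios we take $0/0=0$ and $r/0=\infty$ for $r>0$.

> **Constrained-FAS**
> 1. Find an optimal solution $x$ of $(LP)$ and a linear extension $\lambda$ of $P$.
> 2. Form the tournament $A$ that contains $(i,j)$ if $x_{ij}>\frac12$, or if $x_{ij}=\frac12$ and $i$ precedes $j$ in $\lambda$.
> 3. Return FAS-Pivot$(V)$.
>
> **FAS-Pivot**$(S)$, which returns the empty list if $S=\emptyset$
> 1. For $k\in S$, let $T_k=\{(j,i)\in A: i,j\in S,\ (i,k),(k,j)\in A\}$.
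> 2. Choose $k\in S$ minimizing $w(T_k)/c(T_k)$.
> 3. Return FAS-Pivot$(\{i\in S:(i,k)\in A\})$, then $k$, then FAS-Pivot$(\{j\in S:(k,j)\in A\})$.

*Figure 1: The ranking algorithm of [15].*

Each pair is ordered in exactly one call, and a call with pivot $k$ reverses exactly the arcs in $T_k$. Reversing an arc $a=(i,j)\in A$ costs $w_a=w_{ij}$, and keeping it costs $\bar w_a=w_{ji}$. A *triangle* is the arc set of a directed 3-cycle of $A$.

**Theorem 2.1** ([15, Theorem 2.1])**.** *Let $\alpha=3$ if the weights satisfy the probability constraints, or $\alpha=2$ if they satisfy the triangle inequality. Constrained-FAS returns a linear extension of $P$ that costs at most $\alpha$ times the value of $(LP)$, and hence at most $\alpha$ times the optimum.*

*Proof.* Give each $a\in A$ the margin $z_a=2x_a-1\in[0,1]$. For a triangle $t$, the LP constraint on the opposite cycle says $\sum_{a\in t}(1-x_a)\ge1$, that is,
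$$z(t)\le1. \tag{1}$$
The arcs of $P$ lie in $A$ and have margin 1. If a triangle contained one, its other two arcs would have margin 0, so all three would point forward in $\lambda$. This is impossible. Hence no arc of $P$ is reversed, and the output is feasible.

For every $a\in A$,
$$2c_a=(1+z_a)\bar w_a+(1-z_a)w_a\ \ge\ \bar w_a+(1-z_a)w_a. \tag{2}$$
In particular, a kept arc costs at most $2c_a$. Summing (2) over a triangle and using (1) gives
$$2c(t)\ \ge\ \bar w(t)+w(t)-\max_{a\in t}w_a. \tag{3}$$
Under probability constraints, the right side is at least $3-1=2$, while $w(t)\le3$. Under the triangle inequality, the right side is at least $w(t)$, because an arc $(i,j)\in t$ with opposite vertex $k$ has $w_{ij}\le w_{ik}+w_{kj}\le\bar w(t)$. Thus $w(t)\le\alpha c(t)$.

In a call on $S$, the set $T_k$ consists of the arcs opposite $k$ in triangles within $S$. Therefore
$$\sum_{k\in S}\bigl(\alpha c(T_k)-w(T_k)\bigr)=\sum_{t\text{ within }S}\bigl(\alpha c(t)-w(t)\bigr)\ge0. \tag{4}$$
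Some $k$ thus has ratio at most $\alpha$, and so the chosen pivot satisfies $w(T_k)\le\alpha c(T_k)$. Summing over all calls and adding the kept arcs, the total cost is at most $\alpha c(A)$. ∎

## 3 A Selection Approach under Probability Constraints

We now fill the positions of the ranking from first to last. Putting $v$ first among the remaining vertices $S$ costs $\sum_{j\in S\setminus\{v\}}w_{jv}$. We compare this directly with the LP cost of the same pairs.

> **FAS-Select**
> 1. Find an optimal solution $x$ of $(LP)$, and set $S=V$.
> 2. While $S\neq\emptyset$: among the $P$-minimal vertices of $S$, choose $v$ minimizing
> $$\sum_{j\in S\setminus\{v\}}w_{jv}\Big/\sum_{j\in S\setminus\{v\}}c_{jv},$$
> append $v$ to the ranking, and delete it from $S$.

*Figure 2: Ranking by selection.*

We use the minimax theorem [14] in the following form: for every real skew-symmetric matrix $Q$ there is a probability vector $p$ with $Qp\le0$. The algorithm never computes this vector.

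**Theorem 3.1.** *If the weights satisfy the probability constraints, FAS-Select returns a linear extension of $P$ that costs at most $1+\sqrt2$ times the value of $(LP)$.*

*Proof.* The output extends $P$ by construction, and each pair is charged once. So it suffices to find, in every nonempty $S$, a $P$-minimal vertex with ratio at most $1+\sqrt2$.

Set $x_{vv}=\frac12$, and apply the minimax theorem to $(x_{ij}-\frac12)_{i,j\in S}$. If $u$ is drawn from the resulting distribution $p$, then
$$\mathbb E_u\,x_{iu}\le\tfrac12\ \text{ for all } i\in S,\quad\text{with equality if } p_i>0. \tag{5}$$
The equality holds because the $p$-average of the left sides is exactly $\frac12$.

If $i,v\in S$ and $(i,v)\in P$, the LP constraints give $x_{iu}\ge x_{vu}$ for all $u$, strictly for $u=v$. By (5), this forces $p_v=0$. Hence $p$ is supported on $P$-minimal vertices of $S$.

Fix $j\in S$. Put $g_v=w_{jv}$ and $b_v=x_{jv}$ for $v\ne j$, and $g_j=b_j=0$. Draw $u,v$ independently from $p$, and let
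$$h=\mathbb E\,g_v,\qquad F=\mathbb E\,g_v(1-b_v),\qquad B=\mathbb E\,(1-g_v)b_v.$$
When $v$ is put first, the pair $\{j,v\}$ has expected cost $h$ and expected LP cost $F+B$, with $v=j$ contributing zero to both. By (5),
$$F-B=h-\mathbb E\,b_v\ge h-\tfrac12. \tag{6}$$

Also $(1-b_v)+b_u\ge x_{vu}$. This is an LP constraint if $u,v,j$ are distinct, and is immediate otherwise. Multiplying by $g_v(1-g_u)\ge0$ and taking expectations gives
$$(1-h)F+hB\ \ge\ \mathbb E\,g_vx_{vu}-\mathbb E\,g_vg_ux_{vu}\ =\ \frac h2-\frac{h^2}2. \tag{7}$$
The first expectation is evaluated by the equality in (5). The second is evaluated by exchanging $u$ and $v$ and using $x_{uv}+x_{vu}=1$.

If $h\le\frac12$, the left side of (7) is at most $(1-h)(F+B)$, so $F+B\ge h/2$. If $h>\frac12$, then (6) and (7) give
$$F+B=2\bigl((1-h)F+hB\bigr)+(2h-1)(F-B)\ \ge\ h^2-h+\tfrac12\ \ge\ (\sqrt2-1)h.$$
Either way, $h\le(1+\sqrt2)(F+B)$. Summing over $j\in S$ shows that some vertex in the support of $p$ has ratio at most $1+\sqrt2$. ∎

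## 4 Correlation and Consensus Clustering

Here separating an unordered pair $ij$ costs $w^+_{ij}\ge0$, and joining it costs $w^-_{ij}\ge0$. Pairs in $P^+$ must be joined, and pairs in $P^-$ must be separated. The probability constraints are $w^+_{ij}+w^-_{ij}=1$. The triangle inequality consists of the two conditions
$$w^-_{ik}\le w^-_{ij}+w^-_{jk},\qquad w^+_{ik}\le w^+_{ij}+w^-_{jk}\qquad\text{for distinct }i,j,k.$$

The relaxation $(LP_{CC})$ minimizes the sum of $c_{ij}=x^+_{ij}w^-_{ij}+x^-_{ij}w^+_{ij}$ subject to
$$x^-_{ij}+x^-_{jk}+x^+_{ik}\ge1,\qquad x^+_{ij}+x^-_{ij}=1,\qquad x\ge0,$$
with $x^+=1$ on $P^+$ and $x^-=1$ on $P^-$.

The algorithm gives each pair a sign. A *bad triplet* is the set of pairs on three vertices when two of them are positive and one is negative. For a pair $a$, let $\bar w_a$ be the cost of following its sign and $w_a$ the cost of overruling it. Thus $(\bar w_a,w_a)$ is $(w_a^-,w_a^+)$ for a positive pair and $(w_a^+,w_a^-)$ for a negative pair.

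> **Constrained-CC**
> 1. Find an optimal solution $x$ of $(LP_{CC})$ and a feasible clustering $\lambda$, such as the components of $(V,P^+)$.
> 2. Make $a$ positive if $x_a^+>\frac12$ and negative if $x^-_a>\frac12$. In a tie, make $a$ positive exactly when $\lambda$ joins it. Set $S=V$.
> 3. While $S\ne\emptyset$: let $T_k$ be the set of pairs opposite $k$ in bad triplets within $S$, and choose $k\in S$ minimizing $w(T_k)/c(T_k)$. Output $k$ and its positive neighbors in $S$ as a cluster, and delete them from $S$.

*Figure 3: The clustering algorithm of [15].*

An iteration settles the pairs in $S$ that meet the new cluster. Among these, it overrules exactly the pairs in $T_k$.

**Theorem 4.1** ([15, Theorem 5.1])**.** *If the constraints are satisfiable, Constrained-CC is a 3-approximation under probability constraints and a 2-approximation under the triangle inequality.*

*Proof.* Let $z_a=|x_a^+-x_a^-|$. The LP constraint gives (1) for every bad triplet $t$. A constrained pair has margin 1 and is signed as in $\lambda$. If it lay in a bad triplet, the other two pairs would be ties, so all three signs would agree with the clustering $\lambda$. This is impossible, so the output is feasible.

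Formula (2) holds as written, and hence so does (3). Under probability constraints, (3) gives
$$c(t)\ge1, \tag{8}$$
so $w(t)\le3c(t)$. Under the triangle inequality, let $ij,jk$ be the positive pairs of $t$. The three costs of overruling satisfy
$$w^+_{ij}\le w^+_{ik}+w^-_{jk},\qquad w^+_{jk}\le w^+_{ik}+w^-_{ij},\qquad w^-_{ik}\le w^-_{ij}+w^-_{jk}.$$
Each is therefore at most $\bar w(t)$, and (3) gives $w(t)\le2c(t)$. As before, (4) bounds the cost of the overruled pairs and (2) bounds the cost of the others. ∎

## 5 Hierarchical Clustering

We are given $D_a,L_a,U_a\in\{0,\dots,M\}$ for each pair $a$. A solution consists of clusterings at levels $1,\dots,M$, each refining the next. If it separates $a$ at exactly $s_a$ levels, it must satisfy $L_a\le s_a\le U_a$, and it pays $|D_a-s_a|$.

Let $d_a^\ell=1$ if $D_a\ge\ell$, and $d_a^\ell=0$ otherwise. The objective then splits over levels: at level $\ell$, joining $a$ costs $d_a^\ell$ and separating it costs $1-d_a^\ell$.

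The relaxation $(LP_{HC})$ has separation variables $x_a^\ell\in[0,1]$. It minimizes the sum of $c_a^\ell=(1-d_a^\ell)x_a^\ell+d_a^\ell(1-x_a^\ell)$ subject to
$$x^\ell_{ik}\le x^\ell_{ij}+x^\ell_{jk},\qquad x^1_a\ge\dots\ge x^M_a,$$
with $x^\ell_a=1$ for $\ell\le L_a$ and $x^\ell_a=0$ for $\ell>U_a$. Each level is thus an instance of Section 4 with probability constraints, for which $x^-=x^\ell$ is a feasible LP solution.

The algorithm works from the top down. Joining a pair at level $\ell$ settles that level only, while separating it settles all levels $m\le\ell$. So overruling a pair at level $\ell$ has cost $\hat w_a$ and LP cost $\hat c_a$, where
$$
(\hat w_a,\hat c_a)=
\begin{cases}
\bigl(\sum_{m\le\ell}(1-d_a^m),\ \sum_{m\le\ell}c_a^m\bigr)&\text{if $a$ is positive at level $\ell$,}\\
(d_a^\ell,\ c_a^\ell)&\text{if $a$ is negative at level $\ell$.}
\end{cases}
$$

> **Hierarchical-Clustering**
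> 1. Find an optimal solution $x$ of $(LP_{HC})$.
> 2. At each level $\ell$, sign the pairs as in Figure 3, using $x^-=x^\ell$ and a clustering that satisfies that level's constraints.
> 3. For $\ell=M,\dots,1$: split each cluster of level $\ell+1$ (the set $V$ if $\ell=M$) by step 3 of Figure 3, using the level-$\ell$ signs and the ratio $\hat w(T_k)/\hat c(T_k)$.

*Figure 4: The hierarchical algorithm of [15].*

**Theorem 5.1** ([15, Theorem 6.1])**.** *If the constraints are satisfiable, Hierarchical-Clustering is an $(M+2)$-approximation.*

*Proof.* As in Theorem 4.1, no iteration at level $\ell$ separates a pair with $\ell>U_a$ or joins a pair with $\ell\le L_a$. So the output is feasible.

Each level of each pair is settled once. A decision that follows a sign costs at most twice the LP cost of the levels it settles, since a positive pair has $x_a^\ell\le\frac12$ and a negative pair has $x_a^m\ge\frac12$ for all $m\le\ell$.

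Let $t$ be a bad triplet at level $\ell$, with positive pairs $a,b$ and negative pair $e$. For $m<\ell$,
$$(1-d_a^m)+(1-d_b^m)\le1+2(c_a^m+c_b^m).$$
Indeed, the left side exceeds 1 only if $d_a^m=d_b^m=0$, and then $c_a^m+c_b^m=x_a^m+x_b^m\ge x_e^m\ge\frac12$. Level $\ell$ contributes at most 3 to $\hat w(t)$, and $c^\ell(t)\ge1$ by (8), whose proof used only the feasibility of $x$. Therefore
$$\hat w(t)\le3+(\ell-1)+2\sum_{m<\ell}(c_a^m+c_b^m)\le(\ell+2)\,\hat c(t).$$
By (4), applied to $\hat w$ and $\hat c$, every chosen pivot satisfies $\hat w(T_k)\le(M+2)\hat c(T_k)$. Summing over all iterations bounds the total cost by $M+2$ times the value of $(LP_{HC})$. ∎
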